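\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Feedback stabilisation of phase-separated states]{Global stabilisation of phase-separated steady states of the Cahn-Hilliard equation with a feedback rank independent of the interface width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Cahn-Hilliard equation with quartic potential and small interface width $\eps$ on a flat torus of dimension two or three. The target is a steady state, stable or not, whose phases are separated by a smooth interface obeying the Gibbs-Thomson law. We construct a linear static output feedback, with distributed sensors and actuators adapted to this interface, that stabilises the target from every initial state. Its rank is bounded independently of $\eps$. After a transient of length polynomial in $1/\eps$, the error decays at any prescribed rate on the time scale $1/\eps$ of interface motion. In contrast, a linear feedback under which the $L^2$ error never increases has rank at least of order $\eps^{-d}$. The proof uses comparison arguments to show that every equilibrium of the closed loop is stable, so that there is only one.
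\end{abstract}

\maketitle

\begin{quote}
\footnotesize
\textbf{Keywords:} Cahn-Hilliard equation, global stabilisation, static output feedback, sharp-interface regime, sliding method
\end{quote}

\section{Introduction}

The Cahn-Hilliard equation describes how a binary mixture splits into domains of almost pure phases, separated by layers of width $\eps$. When it is used as a phase-field model, $\eps$ is far smaller than the domains, and one cannot expect to measure or act on that scale. This paper asks whether a feedback that steers every initial state to a given arrangement of the phases must nevertheless resolve the layers. For steady targets with a smooth interface, we show that it need not.

\subsection{Related work}
Following Azouani and Titi~\cite{AT}, Egger, Fritz, Kunisch and Rodrigues~\cite{EFKR} proved global exponential stabilisation to trajectories by static output feedback. Their spectral condition makes the $L^2$ error decrease monotonically. It requires at least of order $\eps^{-d}$ sensors and actuators. Azmi, Fritz and Rodrigues~\cite{AFR} obtained a semiglobal result by energy estimates, and Barbu et al.~\cite{BCGM} a local one by Riccati feedback. Neither bounds the number of actuators as $\eps\to0$. For the related data assimilation problem, Diegel and Rebholz~\cite[Remark~3.3]{DR} need an observation mesh of size $O(\eps^2)$, and note that their experiments suggest that much coarser data suffice. Hern\'andez-Santamar\'ia, Majumdar and de Teresa~\cite{HMT} proved approximate controllability with a fixed number of Fourier modes, by open-loop controls that depend on the initial state. We know of no earlier globally stabilising static feedback for phase-separated targets whose rank stays bounded as $\eps\to0$.

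The spectral theory of Alikakos and Fusco~\cite{AF} and Chen~\cite{Chen} suggests that a few modes suffice very close to a developed interface. In a similar spirit, White~\cite{White} turned unstable minimal surfaces into local minimisers by finitely many penalties. The difficulty here is global. The closed loop might come to rest at a state with small droplets, thin films or fine mixtures, which a few sensors hardly see. To exclude such states we borrow the travelling-wave substitution of Barles, Soner and Souganidis~\cite{BSS} and Savin's idea~\cite{Savin} of measuring the contact set of sliding barriers. We also use the one-dimensional symmetry theorem of~\cite{BHM}.

\subsection{Problem setting}
Let $\Omega$ be a rectangular flat torus of dimension $d\in\{2,3\}$. Put $\varphi(y)=y^3-y$ and $\mu(y)=-\eps^2\Delta y+\varphi(y)$. The controlled state $y$ and the reference trajectory $y_r$ solve
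\begin{equation}\label{eq:ch}
\partial_t y-\Delta\mu(y)=h-\F(y-y_r),\qquad \partial_t y_r-\Delta\mu(y_r)=h .
\end{equation}
This is the system of \cite{EFKR} with $\nu=\eps^2$. The error $z=y-y_r$ satisfies
\begin{equation}\label{eq:z}
\partial_t z+\eps^2\Delta^2z-\Delta\big(\varphi(y_r+z)-\varphi(y_r)\big)+\F z=0 .
\end{equation}
As in \cite{EFKR}, weak solutions are those with $z\in L^\infty(L^2)\cap L^2(H^2)$ and $\partial_tz\in L^{4/3}(H^{-2})$ on bounded time intervals. The main case is a steady target $y_r=y_*$, with $h=-\Delta\mu(y_*)$.

\subsection{Notation and main results}
We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and product of $L^2(\Omega)$, and $a_\pm=\max(\pm a,0)$. Let $V$ be the space of $H^1$ functions with zero mean, and $\|v\|_{-1}=\|\nabla(-\Delta)^{-1}v\|$, where $(-\Delta)^{-1}$ vanishes on constants. The projection onto Fourier modes of wave number at most $N$ is $\Pi_N$. Finally, $q(t)=\tanh(t/\sqrt2)$, so that $q''=\varphi(q)$ and $\sqrt2q'=1-q^2$.

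\begin{assumption}\label{ass}
A nonempty closed hypersurface $\Gamma$ is the common boundary of two disjoint open sets $\Omega^\pm$ that make up $\Omega\setminus\Gamma$. Its signed distance $\rho$, positive in $\Omega^+$, has $C^3$ norm at most $R$ on $\{|\rho|\le1/R\}$. With $\sigma=\operatorname{sign}\rho$, the pattern $y_*\in C^2(\Omega)$ and $\mu_*=\mu(y_*)$ satisfy
\[
\sigma y_*\ge\tfrac45\ \text{ where }|\rho|\ge R\eps,\qquad
\|\mu_*\|_{W^{1,\infty}}\le R\eps,\qquad
\big|\mu_*+\tfrac{\sqrt2}{3}\eps\Delta\rho\big|\le R\eps^2\ \text{ on }\Gamma .
\]
\end{assumption}

The last condition is the Gibbs-Thomson law. We show in Section~\ref{sec:examples} that every smooth shape carries such patterns. We also show that the assumption covers unforced equilibria that converge with multiplicity one to a smooth interface.

Let $\Omega_1,\dots,\Omega_J$ be the components of $\Omega\setminus\Gamma$, and $\sigma_j$ the value of $\sigma$ on $\Omega_j$. Each contains a ball of radius $1/R$, so $J$ is bounded in terms of $\Omega$ and $R$. We use one sensor and one actuator per component, together with a few Fourier modes:
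\begin{equation}\label{eq:F}
\F z=\eps\lambda\,\Pi_Nz-\Lambda\sum_{j=1}^J\la\psi_j,z\ra\,\Delta\psi_j,
\qquad \psi_j=\min(|\rho|/w,1)^{1/2}\,\mathbf 1_{\Omega_j}.
\end{equation}

\begin{theorem}\label{thm:main}
Given $\Omega$, $R\ge1$ and $\gamma>0$, there are positive numbers $\Lambda,w,\lambda,N,k,\eps_0$ with the following property. Let $\eps\le\eps_0$, let Assumption~\ref{ass} hold, and let $y_r=y_*$ or, more generally, $\sup_t\|y_r(t)-y_*\|_{W^{1,\infty}}\le\exp(-\eps^{-k})$. Then for every $y(0)\in L^2(\Omega)$, system \eqref{eq:ch} with the feedback \eqref{eq:F} has a unique weak solution, and
\begin{equation}\label{eq:main}
\|y(t)-y_r(t)\|^2\le\exp\big(\eps^{-k}-\gamma\eps t\big)\,\|y(0)-y_r(0)\|^2\qquad\text{for all }t\ge0 .
\end{equation}
In particular, the rank of $\F$ is bounded in terms of $\Omega$, $R$ and $\gamma$ only.
\end{theorem}

No argument based on a decreasing $L^2$ error can give such a bound on the rank.

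\begin{theorem}\label{thm:lower}
Given $\Omega$ and $R$, there is $\theta>0$ such that the following holds for small $\eps$. Let Assumption~\ref{ass} hold, let $y_r=y_*$, and let $\F:H^2\to H^{-2}$ be any bounded linear operator of rank at most $\theta\eps^{-d}$. Then \eqref{eq:z} has a local solution with smooth initial value for which $\frac{d}{dt}\|z\|^2>0$ at $t=0$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} also holds on a box with the Neumann conditions of \cite{EFKR}, provided the even reflections of $y_*$ and $\Gamma$ satisfy Assumption~\ref{ass}. Indeed, $\F$ then commutes with the reflections. The theorem does not cover interfaces that move over a macroscopic distance, or pointwise sensors and actuators.
\end{remark}

To state the key estimate, write $\F z=-\Delta Kz+\eps\lambda\bar z$, where $\bar z$ is the mean of $z$ and
\[
Kz=\Lambda\sum\nolimits_j\la\psi_j,z\ra\psi_j+\eps\lambda(-\Delta)^{-1}\Pi_Nz .
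\]
For $y_r=y_*$, the closed loop on $y_*+V$ is the $H^{-1}$ gradient flow of
\[
\E(y)=\int_\Omega\Big(\frac{\eps^2}2|\nabla y|^2+\frac14(y^2-1)^2-\mu_*y\Big)+\frac12\la K(y-y_*),y-y_*\ra .
\]
Its first and second derivatives are
\[
\E'(y)=\mu(y)-\mu_*+K(y-y_*),\qquad
H_y(v)=\int_\Omega\big(\eps^2|\nabla v|^2+\varphi'(y)v^2\big)+\la Kv,v\ra .
\]
We call $y\in C^2(\Omega)\cap(y_*+V)$ a \emph{near-equilibrium} if $\|\E'(y)-c\|_{C^{1/2}}\le\eps^2$ for some constant $c$. No closeness to $y_*$ and no energy bound is assumed.

\begin{proposition}[Spectral estimate]\label{prop:spec}
Given $\Omega,R,\gamma$, there are $\Lambda$, $w$, $N$, $\lambda\ge\gamma$ and $\eps_0$ such that, for $\eps\le\eps_0$ and under Assumption~\ref{ass}, all near-equilibria $y$ and all $v\in V$ satisfy
\[
H_y(v)\ge\eps^2\|v\|^2\qquad\text{and}\qquad H_{y_*}(v)\ge\gamma\eps\|v\|_{-1}^2 .
\]
\end{proposition}

\subsection{Outline of the manuscript}
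Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from the spectral estimate. In Section~\ref{sec:feedback} we choose $\Lambda$ and $w$ and show that the layers of every near-equilibrium lie within $O(\eps)$ of $\Gamma$. In Section~\ref{sec:spec} we choose $\lambda$ and $N$ and prove Proposition~\ref{prop:spec}. Section~\ref{sec:examples} contains the examples and the proof of Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We fix the parameters of Proposition~\ref{prop:spec} and write $H=H_{y_*}$. In this section, $C$ and $\theta$ are positive constants depending on $\Omega,R,\gamma$. The letter $P$ stands for a power $\eps^{-C}$. All three may change from line to line. The maximum principle, see \eqref{eq:max}, and the elliptic gradient estimate give $|y_*|\le2$ and $|\nabla y_*|\le C/\eps$.

\subsection{Weak solutions}
Existence follows by the Galerkin argument of \cite[Section~2]{EFKR}. It rests on the pointwise inequality
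\[
-\nabla\big(\varphi(y_r+z)-\varphi(y_r)\big)\cdot\nabla z\le\tfrac34|\nabla y_r|^2z^2+3|y_r||\nabla y_r||z||\nabla z|+|\nabla z|^2 .
\]
In place of the positivity of $\F$ assumed there, we use $|\la\F z,z\ra|\le C\|z\|\|z\|_{H^2}$. The approximations then satisfy $\frac d{dt}\|z\|^2+\eps^2\|\Delta z\|^2\le P\|z\|^2$, and the passage to the limit is unchanged.

The mean of a solution is $m(t)=m(0)e^{-\eps\lambda t}$. So the difference $\zeta$ of two solutions with the same initial value has zero mean. Testing with $(-\Delta)^{-1}\zeta\in L^\infty(H^2)$ and using $\varphi'\ge-1$ and $K\ge0$, we get
\begin{equation}\label{eq:uniq}
\tfrac12\tfrac d{dt}\|\zeta\|_{-1}^2\le\|\zeta\|^2-\eps^2\|\nabla\zeta\|^2\le P\|\zeta\|_{-1}^2-\tfrac{\eps^2}2\|\nabla\zeta\|^2 .
\end{equation}
Thus solutions are unique. Restarting the approximation at time $s$ gives
\begin{equation}\label{eq:growth}
\|z(t)\|^2\le e^{P(t-s)}\|z(s)\|^2\qquad(t\ge s).
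\end{equation}

\subsection{Critical points of the energy}
For $v\in V$, expanding $\varphi$ gives
\begin{equation}\label{eq:coer}
\la\E'(y_*+v),v\ra=H(v)+\int(3y_*v^3+v^4)\ge\eps^2\|\nabla v\|^2+\tfrac12\int v^4-C .
\end{equation}
Since $H_y(v)\ge\eps^2\|\nabla v\|^2-\|v\|^2$, Proposition~\ref{prop:spec} implies for every near-equilibrium $y$ that
\begin{equation}\label{eq:H1}
H_y(v)\ge\theta\eps^4\|v\|_{H^1}^2 .
\end{equation}

\begin{lemma}\label{lem:crit}
The only critical point of $\E$ on $y_*+V$ is $y_*$, which is thus the minimiser. Moreover, if $v\in V$ and $\tau:=\|\nabla\E'(y_*+v)\|\le1/P$, then $\|v\|_{H^1}\le P\tau$.
\end{lemma}

\begin{proof}
With respect to the product $\eps^2\la\nabla\cdot,\nabla\cdot\ra$ on $V$, the gradient of $\E$ is a compact perturbation of the identity. By \eqref{eq:coer}, its Leray-Schauder degree on large balls is one. Critical points are near-equilibria by elliptic regularity. By \eqref{eq:H1}, each is nondegenerate and has index $+1$. Hence there is exactly one.

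Now let $y=y_*+v$ and $\tau\le1$, and write $\E'(y)=c+g$ with $g\in V$. From \eqref{eq:coer} and elliptic regularity, $\|v\|_{L^4}\le C$ and $\|v\|_{H^2}\le P$. Put $\zeta=(2-\eps^2\Delta)^{-1}g$ and $\hat y=y-\zeta$. Then $\|\zeta\|_{H^2}\le P\tau$ and
\[
\E'(\hat y)-c=2\zeta+\varphi(\hat y)-\varphi(y)-K\zeta .
\]
As $H^2\subset C^{1/2}$, the right-hand side has $C^{1/2}$ norm at most $P\tau$. So $\hat y$ is a near-equilibrium if $\tau\le1/P$. On bounded sets of $L^4$, the Hessian is Lipschitz in the $H^1$ norm with constant $C$. By \eqref{eq:H1}, $\E$ is therefore uniformly convex, with modulus $\theta\eps^4$, on an $H^1$ ball of radius $\theta\eps^4$ about $\hat y$. Its gradient at the centre is at most $P\tau$. For $\tau\le1/P$ there is thus a critical point within distance $P\tau$ of $\hat y$, and it must be $y_*$.
\end{proof}

\subsection{Exponential decay}
Suppose $\sup_t\|y_r-y_*\|_{W^{1,\infty}}\le\delta\le1$. Until $\delta$ is fixed below, no constant depends on it. The function $v=z-m$ solves $\partial_tv=\Delta(\E'(y_*+v)+e)$, where
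\begin{gather*}
e=\varphi(y_r+m+v)-\varphi(y_r)-\varphi(y_*+v)+\varphi(y_*)+Km,\\
|e|\le C\delta(|v|+v^2)+C|m|(1+m^2+v^2).
\end{gather*}
Testing with $(-\Delta)^{-1}v$ gives
\begin{equation}\label{eq:en}
\tfrac12\tfrac d{dt}\|v\|_{-1}^2+H(v)+\int(3y_*v^3+v^4)=-\la e,v\ra .
\end{equation}

\emph{Global bounds.} By Young's inequality, $\frac d{dt}\|v\|_{-1}^2+H(v)+\int v^4\le C(1+m^4)$. Since $\int v^4\ge\theta\|v\|_{-1}^4$, we have $\|v(t)\|_{-1}^2\le C(1+m(t)^2)$ for $t\ge1$. Integrating and using \eqref{eq:growth}, we find for $t\ge1$ that
\begin{equation}\label{eq:abs}
\int_t^{t+1}\Big(H(v)+\int v^4\Big)\le C(1+m(t)^4),\qquad\|z(t+1)\|^2\le e^P(1+m(t)^2).
\end{equation}

\emph{Local decay.} Given $C_1$, there is $r_0=1/P$ such that $C_1\int|v|^3\le\frac14H(v)+\int v^4$ whenever $\|v\|_{-1}\le r_0$. If $\|v\|_{H^1}\le1$, this follows from \eqref{eq:H1} and $\int|v|^3\le C\|v\|_{-1}^{3/4}\|v\|_{H^1}^{9/4}$. Otherwise it follows from \eqref{eq:H1}, $C_1|v|^3\le v^4+C_1^2v^2$ and $\|v\|^2\le r_0\|v\|_{H^1}^2$. Hence, as long as $\|v\|_{-1}\le r_0$ and $|m|\le\delta\le1/P$, identity \eqref{eq:en} gives
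\[
\tfrac d{dt}\|v\|_{-1}^2+H(v)\le Pm^2 .
\]
Recall that $H(v)\ge\gamma\eps\|v\|_{-1}^2$ and $\lambda\ge\gamma$. If $\|v(s)\|_{-1}\le r_0/2$ and $|m(s)|\le\delta\le1/P$, then $v$ stays in the ball of radius $r_0$. Gr\"onwall's inequality bounds $\|v(t)\|_{-1}^2$ and $\int_t^{t+1}H(v)$, and then \eqref{eq:growth} yields
\begin{equation}\label{eq:local}
\|z(t)\|^2\le e^{P-\gamma\eps(t-s)}\big(\|v(s)\|_{-1}^2+m(s)^2\big)\qquad(t\ge s+1).
\end{equation}

\emph{Entering the local regime.} Let $t_0\ge1$ be minimal with $|m(t_0)|\le\delta$. By \eqref{eq:abs}, there is $t_1\in[t_0,t_0+1]$ with $\E(y_*+v(t_1))\le\E(y_*)+C$. Let $\hat v$ solve the equation with $e=0$ and $\hat v(t_1)=v(t_1)$. The energy inequality, inherited from the Galerkin approximations, gives $\int_{t_1}^\infty\|\nabla\E'(y_*+\hat v)\|^2\le C$. By Lemma~\ref{lem:crit}, $\|\hat v(t_2)\|_{-1}\le r_0/4$ at some $t_2\in[t_1,t_1+P]$. The computation \eqref{eq:uniq} and the bound \eqref{eq:abs} show that
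\[
\|v(t_2)-\hat v(t_2)\|_{-1}^2\le e^P\int_{t_1}^{t_2}\|e\|^2\le e^P\delta^2 .
\]
We now fix $\delta=\exp(-\eps^{-k_0})$, with $k_0$ so large that \eqref{eq:local} applies with $s=t_2$.

\emph{Conclusion.} We have $e^{\gamma\eps t_0}\le C(1+|m(0)|/\delta)$ and $t_2\le t_0+P$. Using \eqref{eq:abs} up to time $t_2+1$ and \eqref{eq:local} afterwards, we obtain
\[
\|z(t)\|^2\le e^{P-\gamma\eps t}(1+m(0)^2)\qquad(t\ge2).
\]
For $t\ge2$ and large $k\ge k_0$, this proves \eqref{eq:main} if $\|z(0)\|\ge\theta\delta$. If $\|z(0)\|\le\theta\delta$, we use \eqref{eq:local} with $s=0$. For $t\le2$ we use \eqref{eq:growth}.\qed

\section{Construction of the feedback operator}\label{sec:feedback}

Let $v_0$ be the volume of a ball of radius $1/(2R)$. We choose
\begin{equation}\label{eq:choice}
\Lambda=20/v_0,\qquad w\le1/(2R)\ \text{ so small that }\ |\{|\rho|\le w\}|\le1/(2\Lambda).
\end{equation}
Both depend only on $\Omega$ and $R$. The core $\Omega_j'=\Omega_j\cap\{|\rho|>w\}$ has volume at least $v_0$. The parameters $\lambda$ and $N$ are fixed but arbitrary in this section.

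The square root in \eqref{eq:F} has the following purpose. We will see that a piece of the wrong phase reaching a distance $A\gg\eps$ from $\Gamma$ can persist only if the field there is $O(\eps A)$. In that case its volume is much larger than $\eps$. The sensor then reads much more than $\eps\sqrt A$, and so produces a field much larger than $\eps A$.

Here and in Section~\ref{sec:spec}, we consider a sequence $\eps\to0$ with corresponding patterns and near-equilibria $y$, and pass to subsequences freely. We may assume that the interfaces converge in $C^2$. Compact subsets of $\Omega_j$ then refer to the limit domain. Constants $C,\theta>0$, and those implied by $\lesssim$, may depend on $\lambda$, $N$ and the sequence. Constants $C_0$ depend \emph{only on $\Omega$ and $R$}. We write $a\gg b$ if $a/b\to+\infty$. The setting is invariant under a simultaneous change of sign of $y$, $y_*$ and $\rho$. When studying one component we therefore assume $\sigma_j=1$.

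\subsection{Pointwise estimates}
The operator $S=(2-\eps^2\Delta)^{-1}$ is convolution with a positive kernel of mass $1/2$ that decays exponentially on the scale $\eps$. For any $y\in C^2$ and $\mu=\mu(y)$,
\[
(2-\eps^2\Delta)(y-1)=\mu-(y-1)^2(y+2).
\]
At a positive maximum of $y-1-S\max(\mu,-6)$ we would have $y>-2$, contradicting this identity. Together with the symmetric argument, this gives
\begin{equation}\label{eq:max}
-1+S\min(\mu,6)\le y\le1+S\max(\mu,-6).
\end{equation}
Put $b=S\mu$ and $u=y-b$. If $|y|\le2$, the same identities give $|u|\le1$. Moreover $-\eps^2\Delta u+\varphi(u+b)=2b$, that is,
\begin{equation}\label{eq:u}
\N(u):=-\eps^2\Delta u+\varphi(u)-3b(1-u^2)=-3b^2u-b^3 .
\end{equation}

Next, let $W\le C$ satisfy $-\eps^2\Delta W+aW\le\beta$ in $B_r(x)$, where $\beta\ge0$ is constant and $a\ge1$ wherever $W>0$. Comparison with $\beta$ plus a multiple of $x'\mapsto\sum_i\cosh((x_i'-x_i)/\eps)$ gives
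\begin{equation}\label{eq:decay}
W(x)\le\beta+Ce^{-r/(2\eps)} .
\end{equation}
This applies to $W=1-y$ where $y\ge2/3$, with $a=y(1+y)$ and $\beta=\sup\mu_-$. For small $b$, it applies to $W=1-u$ where $u\ge3/4$, with $a=(u+3b)(1+u)$ and $\beta=\sup|\N(u)|$. In particular, $u_*=y_*-S\mu_*$ satisfies
\begin{equation}\label{eq:ustar}
0\le1-\sigma u_*\le C_0\big(\eps^2+e^{-|\rho|/(2\eps)}\big),\qquad\text{so}\qquad\|y_*-\sigma\|_{L^1}\le C_0\eps .
\end{equation}

\subsection{Balance laws}
For a near-equilibrium $y=y_*+z$ we have
\begin{equation}\label{eq:mu}
\mu=\mu_*+g+c+\sum\nolimits_j\sigma_js_j\psi_j,\qquad s_j=-\Lambda\sigma_j\la\psi_j,z\ra,\qquad\|g\|_{C^{1/2}}\lesssim\eps^2+\eps\|z\|_{L^1}.
\end{equation}
By \eqref{eq:coer}, $z$ is bounded in $L^4$. Hence the $s_j$ are bounded. Integrating \eqref{eq:mu} bounds $c$, and then \eqref{eq:max} bounds $y$ uniformly. With $c_j=\sigma_jc$, $f_j=c_j+s_j$ and $\psi=\sum_j\psi_j$,
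\[
\sigma_j\mu=c_j(1-\psi)+f_j\psi+O(\eps)\qquad\text{in }\Omega_j .
\]

\begin{lemma}\label{lem:balance}
For every $j$,
\begin{equation}\label{eq:bal1}
(c_j)_++(f_j)_-+\int\psi_j(1-\sigma_jy)_+\lesssim(f_j)_++(c_j)_-+\eps .
\end{equation}
If $c\ge0$, then
\begin{equation}\label{eq:bal2}
\int_{\Omega^+}(y-1)+\int_{\Omega^-}(1-\psi)(1+y)_+\le C\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_j=1$ and $f=f_j$. By \eqref{eq:max}, $y-1\le S\mu_+-(1-y)_+$. Let $\chi$ be $\psi_j$ or $\mathbf 1_{\Omega_j}-\psi_j$. Both have bounded variation, so $\|2S\chi-\chi\|_{L^1}\lesssim\eps$. With \eqref{eq:ustar} we get
\[
\int\chi z\le\tfrac12\int\chi\mu_+-\int\chi(1-y)_++C\eps .
\]
For $\chi=\psi_j$, this and \eqref{eq:choice} give
\begin{equation}\label{eq:bal0}
\frac{c_j-f}\Lambda=\int\psi_jz\le\frac12|\Omega_j'|f_++\frac{(c_j)_++f_+}{4\Lambda}-\int\psi_j(1-y)_++C\eps,
\end{equation}
which implies \eqref{eq:bal1}. If $c_j\le0$, it also shows $\int\psi_jz\le-f_+/\Lambda+C\eps$: use the equality for $f>0$ and the inequality for $f\le0$. Adding the estimate for the other $\chi$, we obtain
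\[
\int_{\Omega_j}\sigma_jz+\int_{\Omega_j}(1-\psi)(1-\sigma_jy)_+\le C\eps\qquad\text{if }c_j\le0 .
\]
Summing over the components of $\Omega^-$ and using $\int_\Omega z=0$ gives \eqref{eq:bal2}.
\end{proof}

\subsection{Strong fields}

\begin{lemma}\label{lem:strong}
If $f_j\gg\eps+(c_j)_-$, then on each compact subset of $\Omega_j$ we have $\sigma_jy>9/10$ for small $\eps$.
\end{lemma}

\begin{proof}
Let $\sigma_j=1$ and $f=f_j$. Let $B$ be a fixed ball whose concentric enlargement $5B$ has closure in $\Omega_j$. Suppose that $\mu\ge2\beta$ on $5B$, where $\eps\ll\beta\le1/2$, and that $y\le9/10$ somewhere in $B$. We claim that $\tilde y=y-\beta/2$ satisfies
\begin{equation}\label{eq:density}
\int\chi\,\tilde y_-\ge\frac{3\beta}2\int\chi-\eps\int|\nabla\chi|\qquad\text{for }0\le\chi\in C_c^\infty(B).
\end{equation}

Put $m=(1-3\beta^2/4)^{1/2}\ge1-3\beta/8$. Then $\varphi(y)-\beta+\beta^3=(\tilde y^2-m^2)(\tilde y+3\beta/2)$. By \eqref{eq:max}, $\tilde y+m\ge\beta/8-o(\beta)\ge\eps$ on $\overline{4B}$. Define $\tau$ there by $\tilde y=m\,q(m\tau/\eps)$ where $\tilde y<m$, and $\tau=\infty$ elsewhere. Where $\tau$ is finite, the inequality $\mu\ge\beta-\beta^3$ reads
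\[
-\eps\Delta\tau\ge\sqrt2\Big(\frac{3\beta}2+\tilde y\,(1-|\nabla\tau|^2)\Big).
\]
Moreover, $\tau\ge-C\eps|\log\eps|$ everywhere, and $\tau\le C\eps$ at some point of $B$. So for $x\in B$, the minimum in
\[
\hat\tau(x)=\min_{x'\in\overline{4B}}\big(\tau(x')+|x-x'|\big)
\]
is attained at an interior point $x'$. There $|\nabla\tau|\le1$, with equality if $x'\ne x$. If a $C^2$ function touches $\hat\tau$ from below at $x$, a translate of it touches $\tau$ from below at $x'$. Thus $-\eps\Delta\hat\tau\ge\sqrt2(3\beta/2-\tilde y_-)$ in the viscosity sense. After subtracting a $C^2$ solution of the corresponding Poisson equation, $\hat\tau$ is superharmonic, so the inequality holds in distributions. As $\hat\tau$ is $1$-Lipschitz, \eqref{eq:density} follows.

Suppose the lemma fails. Along a subsequence, the set of points of $\Omega_j$ that are limits of points with $y\le9/10$ is nonempty. It is relatively closed. It is open by \eqref{eq:density} with $\beta=\theta f$, where $\theta$ depends on the ball. So it is all of $\Omega_j$. In the core we may take $\beta=\min(2f/5,1/2)$. A partition of unity then gives
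\[
\int\chi\tilde y_-\ge\big(\tfrac32-o(1)\big)\beta\int\chi\qquad\text{for each }0\le\chi\in C_c^\infty(\Omega_j').
\]
If $f\ge5/4$, this is impossible: then $\beta=1/2$, and \eqref{eq:max} gives $\tilde y_-\le5/8+o(1)$ on the support of $\chi$. If $f\le5/4$, we get $\int\psi_j(1-y)_+\ge(3/5-o(1))f|\Omega_j'|$. Now \eqref{eq:bal0} gives $v_0/10\le5/(4\Lambda)+o(1)$, contrary to \eqref{eq:choice}.
\end{proof}

\begin{lemma}\label{lem:small}
The quantity $G=\max(|c|,|s_1|,\dots,|s_J|)$ tends to zero.
\end{lemma}

\begin{proof}
We may assume that $c\ge0$ and that $c$ and all $f_j$ converge. Suppose that $\lim f_j>0$ and $\lim c_j\ge0$ for some $j$. By Lemma~\ref{lem:strong}, we can apply \eqref{eq:decay} locally to $W=\bar y-\sigma_jy$, with a constant $\bar y>1$ such that $\varphi(\bar y)\le\sigma_j\mu$. Hence $\liminf\sigma_jy>1$ at every point of $\Omega_j$.

If $\lim c>0$, then by \eqref{eq:bal1} this holds in all components of $\Omega^+$, contradicting \eqref{eq:bal2}. So $c\to0$, and $\lim f_j\ge0$ by \eqref{eq:bal1}. If $\lim f_j>0$, then $\lim\sigma_j\la\psi_j,z\ra>0$. This contradicts $\sigma_j\la\psi_j,z\ra=(c_j-f_j)/\Lambda$.
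\end{proof}

From now on we therefore have $b\to0$ uniformly, $|y|\le2$ and $|u|\le1$.

\subsection{Weak fields}
The next lemma concerns general solutions of $\N(u)=O(\eta)$, so that we can also use it after rescaling.

\begin{lemma}\label{lem:slide}
Let $\Sigma$ be closed hypersurfaces in $\Omega$ or $\mathbb R^d$ whose signed distances $\xi$ are bounded in $C^3$ on $T=\{|\xi|\le r\}$, with $r>0$ fixed. Let $0\le a\le a_0$, where $a_0>0$ is small depending on these bounds, and let $\eps(a+\eps)\lesssim\eta\to0$. Suppose that on $T$ we have $u\in C^2$, $|u|\le1$, $b\to0$ uniformly and $|\N(u)|\lesssim\eta$. Suppose also that $u>3/4$ where $\xi>0$, and that $u(x_0)\le3/4$ at some $x_0\in\Sigma$. Put
\[
\kappa=\eps\Delta\xi+3\sqrt2\,b,\qquad\B=\eta+\eps\xi_++\eta\,(\xi+a)_-/\eps .
\]
\begin{enumerate}
\item[(i)] If $\kappa\ge-C\B$, there is a point $x$ with $-C\eps\le\xi(x)\le0$ and $\kappa(x)\le C\eta$.
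\item[(ii)] If $|\kappa|\le C\B$, $a\gg\eps$ and $\eta=\eps a$, then $|\{x\in T:u<0,\ \xi>-a/2\}|\gg\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\ell\le1/4$ and a smooth function $0\le\omega\le1$ with $\omega(x)=|x|^2$ for $|x|\le2\ell$ and $\omega\ge4\ell^2$ elsewhere. For $|p-x_0|\le\ell$, $|t|\le r/4$ and a large constant $M$, put
\[
\Psi=\xi-a\,\omega(\cdot-p),\qquad\Phi=\frac{\Psi-t}{|\nabla\Psi|},\qquad U=q(\Phi/\eps)-M(\eta+\eps t_+).
\]
Since $|\nabla\Psi|=1+O(a)$ in $C^2$, we have $\nabla\Phi=\nabla\Psi/|\nabla\Psi|+O(a|\Phi|)$ and $\Delta\Phi=\Delta\xi+O(a)$. Therefore
\begin{equation}\label{eq:NU}
\N(U)=-q'(\Phi/\eps)\,\kappa-M(\eta+\eps t_+)\big(\varphi'(U)+o(1)\big)+O(\eps a).
\end{equation}

We compare $u$ and $U$ on $\{|\xi|\le r/2\}$. By \eqref{eq:decay}, $u\ge1-C\eta$ for $r/8\le\xi\le r/2$, and $u\ge-1$ everywhere. So for large $M$ we have $U<u$ on the boundary for all $t$, and everywhere for $t=r/4$. For $t=-a\omega(x_0-p)-C\eps$ we have $U(x_0)>3/4$. Decreasing $t$ from $r/4$, we thus reach a value $t\ge-a\omega(x_0-p)-C\eps$ for which $U$ touches $u$ from below at an interior point $x$.

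For this $t$, the relation $\xi=t+a\omega(\cdot-p)+O(|\Phi|)$ shows that $q'(\Phi/\eps)\B\lesssim\eta+\eps t_+$ everywhere, with a constant independent of $M$. At $x$ we have $\N(U)\ge\N(u)\ge-C\eta$. For large $M$, \eqref{eq:NU} and $\kappa\ge-C\B$ force $\varphi'(u(x))<1/2$, so $|u(x)|<3/4$. Hence $\xi(x)\le0$, $|\Phi(x)|\lesssim\eps$ and $t\le C\eps$. Using \eqref{eq:NU} again gives $\kappa(x)\le C\eta$. Finally,
\begin{equation}\label{eq:contact}
\xi(x)-a\omega(x-p)\ge-a\omega(x_0-p)-C\eps .
\end{equation}
The choice $p=x_0$ proves (i).

In case (ii), \eqref{eq:contact} gives $\xi(x)\ge-a/4$ and $|x-p|\le\ell+o(1)$. The function $W=u-U\ge0$ vanishes at $x$ and satisfies $\eps^2|\Delta W|\lesssim W+\eps a$. Harnack's inequality with right-hand side \cite[Theorems~8.17, 8.18]{GT} and the gradient estimate give, for each fixed $L$,
\begin{equation}\label{eq:harnack}
W+\eps|\nabla W|\le C_L\,\eps a\qquad\text{on }B_{3L\eps}(x).
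\end{equation}

Let $p_1,p_2$ lie in the tangent plane of $\Sigma$ at $x_0$, and suppose that their contact points satisfy $|x_1-x_2|\le\eps$. By \eqref{eq:harnack}, $\eps|\nabla U_1-\nabla U_2|\lesssim\eps a$ at $x_2$. So the directions of $\nabla\Psi_1$ and $\nabla\Psi_2$ differ there by $O(\eps a)$. For small $\ell$ and $a_0$, both vectors are close to $\nabla\xi(x_0)$. Their difference $2a(p_1-p_2)$ is orthogonal to $\nabla\xi(x_0)$. It follows that $|p_1-p_2|\lesssim\eps$. Taking $C\eps$-separated parameters $p$, we obtain at least $\theta\eps^{1-d}$ contact points that are $\eps$-separated.

By \eqref{eq:harnack}, on the ball $B_{3L\eps}(x)$ about a contact point, $u$ is uniformly $o(1)$-close to a planar profile $q(\cdot/\eps)$ whose zero plane is within $C\eps$ of $x$. All contact points have $|u|<3/4$, so at most $CL^{d-1}$ of those selected lie in $B_{2L\eps}(x)$. We can therefore choose $\theta(L\eps)^{1-d}$ of them with disjoint balls $B_{L\eps}(x)$. For large $L$ and small $\eps$, each such ball lies in $\{\xi>-a/2\}$ and meets $\{u<0\}$ in volume at least $\theta(L\eps)^d$. The total is at least $\theta L\eps$, with $\theta$ independent of $L$. This proves (ii).
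\end{proof}

We measure the reach of the wrong phase by
\[
A_j=\sup\{|\rho(x)|:x\in\Omega_j,\ \sigma_ju(x)\le3/4\},\qquad A=\max_jA_j,
\]
with $\sup\emptyset=0$.

\begin{lemma}\label{lem:clear}
If $(c_j)_-\le C\eps+o((f_j)_+)$, then $A_j\to0$.
\end{lemma}

\begin{proof}
Let $\sigma_j=1$. By Lemma~\ref{lem:strong} we may assume $f_j\le C\eps$. Then \eqref{eq:bal1} shows that $|\mu|\lesssim\eps$ in $\Omega_j$. It also shows that $Z=\{u\le4/5\}$ has volume $O(\eps)$ in each compact subset of $\Omega_j$.

Suppose that points with $u\le3/4$ converge to $\bar x$, where $B_{8r}(\bar x)\subset\Omega_j$. By the weak-type maximal inequality, there is $x_1\in B_r(\bar x)$ with
\begin{equation}\label{eq:maxfun}
|Z\cap B_t(x_1)|\lesssim\eps t^d\qquad\text{for all }t\le5r .
\end{equation}
Let $\varrho\le2r$ be the distance from $x_1$ to $\{u\le3/4\}$. Since $|\nabla u|\lesssim1/\eps$, we have $|Z\cap B_{\varrho+\eps}(x_1)|\ge\theta\eps^d$. So $\eps'=\eps/\varrho\to0$ by \eqref{eq:maxfun}. Rescale $B_\varrho(x_1)$ to the unit ball. As $|b|\lesssim\eps\lesssim\eps'$, Lemma~\ref{lem:slide}(ii) applies with $\eps'$, $\xi=1-|x|$ and $a=a_0$. It gives $|Z\cap B_{2\varrho}(x_1)|\gg\eps'\varrho^d$, contradicting \eqref{eq:maxfun}.
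\end{proof}

\subsection{Localisation of the layers}

\begin{proposition}\label{prop:loc}
We have $A\lesssim\eps$, $|c|+\|g\|_{C^{1/2}}\lesssim\eps^2$ and $-C_0\eps^{3/2}\le s_j\le C\eps^{3/2}$.
\end{proposition}

\begin{proof}
Put $\eta=\eps(A+\eps)+G\sqrt\eps+G^2$, which tends to zero. Then $|\N(u)|\lesssim\eta$, and \eqref{eq:decay} gives
\begin{equation}\label{eq:tail}
0\le1-\sigma_ju\lesssim\eta+e^{-(|\rho|-A_j)_+/(2\eps)}\qquad\text{in }\Omega_j .
\end{equation}
Since $z=u-u_*+S(\mu-\mu_*)$, we get $\|z\|_{L^1}\lesssim A+\eps+G$ and hence $\|g\|_{C^{1/2}}\lesssim\eta$. We insert this expression for $z$ into the definition of $s_j$ and use $2S\psi_i=\psi_i+O(\sqrt\eps)$. This gives
\begin{equation}\label{eq:sensor}
\big(\Lambda^{-1}+\tfrac12\|\psi_j\|^2\big)s_j=\la\psi_j,1-\sigma_ju\ra-\la\psi_j,1-\sigma_ju_*\ra+O(|c|+\eta).
\end{equation}
By \eqref{eq:ustar} and \eqref{eq:tail},
\begin{equation}\label{eq:s}
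-C_0\eps^{3/2}-C(|c|+\eta)\le s_j\le C\big((A_j+\eps)^{3/2}+|c|+\eta\big).
\end{equation}
Near $\Gamma$, the Gibbs-Thomson law and the Lipschitz bounds on $\mu_*$ and $\Delta\rho$ give
\begin{equation}\label{eq:kappa}
\kappa:=\eps\Delta\rho+3\sqrt2\,b=\frac3{\sqrt2}\Big(c+\sum\nolimits_i\sigma_is_i\psi_i\Big)+O(\eta+\eps|\rho|).
\end{equation}
On the side $\rho<0$ we will always use
\begin{equation}\label{eq:other}
|s_i|\psi_i\lesssim G|\rho|^{1/2}\lesssim\eta(1+|\rho|/\eps).
\end{equation}

\emph{Step 1: $|c|\lesssim\eta$.} We may assume $c\ge0$. Let $A^+=\sup\{\rho(x):u(x)\le3/4\}$, now with $\sup\emptyset=-\infty$. Lemma~\ref{lem:clear} gives $A^+\le o(1)$. By \eqref{eq:bal1}, $\mu\ge-C\eps$ in $\Omega^+$. If $A^+<-L\eps$, then \eqref{eq:decay} shows that the first term of \eqref{eq:bal2} is at least $-C\eps$, while the second is at least $\theta L\eps$. Hence $A^+\ge-C\eps$.

We apply Lemma~\ref{lem:slide}(i) with $\xi=\rho-A^+$ and $a=0$. On the side $\rho\ge0$ of a sufficiently thin fixed tube, \eqref{eq:s} gives $c+s_i\psi_i\ge c/2-C(\eta+\eps\rho)$. With \eqref{eq:kappa} and \eqref{eq:other}, this shows $\kappa\ge c-C\B$. At the point provided by the lemma, $\B\lesssim\eta$. So $c\lesssim\eta$.

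\emph{Step 2: if $A_j\to0$, then $s_j(A_j+\eps)^{1/2}\le C\eta$.} Since $G\sqrt\eps\le\eta$, we may assume $s_j>0$ and $A_j\gg\eps$. Let $\sigma_j=1$. Let $\Sigma$ be a component of $\{\rho=A_j\}$ on which the supremum defining $A_j$ is attained, and take $a=0$. By Step~1, \eqref{eq:kappa} and \eqref{eq:other}, $\kappa\ge s_j\psi_j-C\B$. Lemma~\ref{lem:slide}(i) gives the claim.

\emph{Step 3: $\eta\lesssim\eps(A+\eps)$.} We first show $G\lesssim\eta^{3/4}$. Otherwise Step~1, \eqref{eq:s} and $\eta\ge\eps^2$ give an index $j$ with $s_j\gg\eta^{3/4}$. For this index $A_j\to0$. Indeed, either $A\to0$, or $\eta\ge\theta\eps$, in which case $f_j\gg\eps+|c|$ and Lemma~\ref{lem:clear} applies. Now \eqref{eq:s} gives $s_j\lesssim(A_j+\eps)^{3/2}$, and Step~2 gives $s_j^{4/3}\lesssim\eta$, a contradiction. Therefore $\eta\lesssim\eps(A+\eps)+\sqrt\eps\,\eta^{3/4}+\eta^{3/2}$. The claim follows from Young's inequality and $\eta\to0$.

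\emph{Step 4: $A\lesssim\eps$.} By Steps 1 and 3, $|c|\lesssim\eps$. So $A\to0$ by Lemma~\ref{lem:clear}. Suppose $A=A_j\gg\eps$, with $\sigma_j=1$. Then $\eta\lesssim\eps A$, and Step~2 and \eqref{eq:s} give $|s_j|\lesssim\eps\sqrt A$. By \eqref{eq:kappa} and \eqref{eq:other}, Lemma~\ref{lem:slide}(ii) applies with $\Sigma$ as in Step~2 and $a=A$. It yields $\la\psi_j,1-u\ra\gg\eps\sqrt A$. All other terms of \eqref{eq:sensor} are $O(\eps\sqrt A)$, a contradiction.

Thus $A\lesssim\eps$ and $\eta\lesssim\eps^2$. The bounds on $s_j$ follow from \eqref{eq:s}.
\end{proof}

\section{Proof of the spectral estimate}\label{sec:spec}

We keep the conventions of Section~\ref{sec:feedback}. The lower bound on $s_j$ in Proposition~\ref{prop:loc} does not depend on $\lambda$ and $N$. This is what allows us to choose these parameters last.

\subsection{The profile of the layer}
Rescale $u$ by $\eps$ about points of $\Gamma$, and rotate the normal into the last coordinate. By \eqref{eq:u}, \eqref{eq:tail} and Proposition~\ref{prop:loc}, every $C^1_{\mathrm{loc}}$ limit $U$ solves $\Delta U=\varphi(U)$ in $\mathbb R^d$. It satisfies $|U|\le1$ and tends uniformly to $\pm1$ as $x_d\to\pm\infty$. By \cite{BHM}, every such solution is a translate of $q(x_d)$. Hence, for each $L$,
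\[
\sqrt2\,\eps\nabla u=(1-u^2)\nabla\rho+o(1)\qquad\text{uniformly on }\{|\rho|\le L\eps\}.
\]
The zero set of $u$ is therefore a normal graph of a function $\alpha$ on $\Gamma$, with $|\alpha|\lesssim\eps$ and $\nabla\alpha\to0$. With $n=\nabla\rho$, we use the coordinates
\begin{equation}\label{eq:coord}
x=s+(\alpha(s)+\eps t)\,n(s),\qquad s\in\Gamma .
\end{equation}
For bounded $t$, the map $(s,\eps t)\mapsto x$ is isometric up to a factor $1+o(1)$. Moreover $u-q(t)\to0$ and $\eps\nabla u-q'(t)n\to0$ uniformly. By \eqref{eq:tail}, the set $\{|y|\le9/10\}$ lies in $\{|\rho|\le C\eps\}$. Outside this set, $\varphi'(y)\ge1$.

\subsection{Positive supersolutions}
Cover $\Gamma$ by at most $C_0$ balls $B_i$, $i\ge1$, of radius $1/C_0$, with unit vectors $e_i$ such that $e_i\cdot n\ge1/2$ on $4B_i$. Choose $\chi_i$ with $\sum_{i\ge0}\chi_i^2=1$ and $|\nabla\chi_i|\le C_0$, where $\chi_0$ vanishes near $\Gamma$ and $\chi_i$ is supported in $2B_i$ for $i\ge1$.

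\begin{lemma}\label{lem:Q}
There are functions $p_i>0$ on $2B_i$, with $p_i-(e_i\cdot n)q'(t)\to0$ uniformly for bounded $t$, such that for all $v\in H^1(\Omega)$
\begin{align}
Q(v):=\int\big(\eps^2|\nabla v|^2+(\varphi'(y)+C_0\eps^2)v^2\big)&\ge\eps^2\sum_{i\ge1}\int p_i^2\,|\nabla(\chi_iv/p_i)|^2,\label{eq:Q}\\
\|(\eps+|\rho|)v\|^2&\le C\big(Q(v)+\eps^2\|v\|^2\big).\label{eq:agmon}
\end{align}
For $y=y_*$, the last constant depends only on $\Omega$ and $R$.
\end{lemma}

\begin{proof}
Let $e=e_i$ and $\mathcal L=-\eps^2\Delta+\varphi'(y)$. Differentiating $-\eps^2\Delta u+\varphi(u+b)=2b$ gives
\[
\mathcal L(\eps\partial_eu)=3(1-y^2)\,\eps\partial_eb .
\]
H\"older continuity gives $|\nabla S\psi_j|\le C_0\eps^{-1/2}$ and $|\nabla Sg|\lesssim\eps^{3/2}$. Also $\sigma_j\partial_e\psi_j\ge0$ on $4B_i$, so the negative part of $\sigma_j\partial_eS\psi_j$ is exponentially small on $3B_i$. By \eqref{eq:mu} and Proposition~\ref{prop:loc}, $-C_0\eps\le\partial_eb\le C\eps$ on $3B_i$. Since $|y|\le1+C\eps$, we obtain $\mathcal L(\eps\partial_eu)\ge-C_1\eps^2$ there, with $C_1$ depending only on $\Omega$ and $R$.

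Where $|y|\le9/10$, we have $\eps\partial_eu\ge1/20$. So \eqref{eq:decay} applies to $W=-\eps\partial_eu$ and shows that $p_i=\eps\partial_eu+2C_1\eps^2$ is positive on $2B_i$. We have $\mathcal Lp_i\ge0$ where $|y|>9/10$, and $\mathcal Lp_i\ge-3C_1\eps^2\ge-60C_1\eps^2p_i$ elsewhere. Now \eqref{eq:Q} follows from the identities
\begin{align*}
\la\mathcal Lv,v\ra&=\sum_{i\ge0}\Big(\la\mathcal L(\chi_iv),\chi_iv\ra-\eps^2\int|\nabla\chi_i|^2v^2\Big),\\
\la\mathcal L(\chi_iv),\chi_iv\ra&=\int\Big(\eps^2p_i^2|\nabla(\chi_iv/p_i)|^2+\frac{\mathcal Lp_i}{p_i}\chi_i^2v^2\Big)\qquad(i\ge1),
\end{align*}
and from $\la\mathcal L(\chi_0v),\chi_0v\ra\ge0$.

Put $\Theta=\eps+|\rho|$ and $X^2=\eps^2\|\nabla(\Theta v)\|^2+\|\Theta v\|^2$. Recall that $\varphi'(y)\ge1$ unless $\Theta\le C\eps$. The Cauchy-Schwarz inequality for the nonnegative form $Q$ gives
\[
X^2-C\eps^2\|v\|^2\le Q(\Theta v)=Q(v,\Theta^2v)+\eps^2\|v\|^2\le C_0\,Q(v)^{1/2}X+\eps^2\|v\|^2 .
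\]
This proves \eqref{eq:agmon}. For $y=y_*$, the constant $C$ is controlled by \eqref{eq:ustar}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spec}}
Fix $M\ge1$. We claim that if $\lambda$ and $N$ are large in terms of $\Omega,R,M$, then for small $\eps$ all near-equilibria satisfy
\begin{equation}\label{eq:gap}
H_y(v)\ge M\eps^2\|v\|^2\qquad(v\in V).
\end{equation}
Otherwise there is a sequence as above, and functions $v\in V$, with
\[
\|v\|=1,\qquad Q(v)\le C_0M\eps^2,\qquad\lambda\|\Pi_Nv\|_{-1}^2\le M\eps .
\]
Write $\tilde v=\sqrt\eps\,v$ in the coordinates \eqref{eq:coord}, identifying $\Gamma$ with its limit by normal projection. By \eqref{eq:Q}, the functions $W_i=\chi_i\tilde v/p_i$ satisfy, for each $L$ and small $\eps$,
\[
\int_\Gamma\int_{-L}^Lq'(t)^2\big(W_i^2+|\nabla_sW_i|^2+\eps^{-2}|\partial_tW_i|^2\big)\,dt\,ds\le C_0M .
\]
By Rellich's theorem, they converge in $L^2_{\mathrm{loc}}$ to functions of $s$ alone. Hence $\tilde v=\sum_i\chi_ip_iW_i$ converges in $L^2_{\mathrm{loc}}$ to $q'(t)\zeta(s)$, where $\|\zeta\|_{H^1(\Gamma)}^2\le C_0M$.

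By \eqref{eq:agmon}, the integrals of $v^2$ and $|v|/\sqrt\eps$ outside the layer $\{|t|\le L\}$ are $O(L^{-2})$ and $O(L^{-1/2})$. Therefore $\|\zeta\|_{L^2(\Gamma)}=1/\|q'\|_{L^2(\mathbb R)}$, and $v/\sqrt\eps$ converges weakly to the surface measure $2\zeta\,ds$. This measure has zero mean, and $\|\Pi_N(\zeta\,ds)\|_{-1}^2\le M/\lambda$. The trace map $H^{3/4}(\Omega)\to L^2(\Gamma)$ is bounded, so $\|(1-\Pi_N)(\zeta\,ds)\|_{-1}\le C_0N^{-1/4}$. Testing $\zeta\,ds$ with an $H^1(\Omega)$ extension of $\zeta$, we find
\[
1\le C_0\|\zeta\|_{L^2(\Gamma)}^2\le C_0\|\zeta\|_{H^1(\Gamma)}\|\zeta\,ds\|_{-1}\le C_0\sqrt M\big(\sqrt{M/\lambda}+N^{-1/4}\big).
\]
This is false for large $\lambda$ and $N$. So \eqref{eq:gap} holds, and with it the first inequality of the proposition.

Finally, let $y=y_*$. By \eqref{eq:agmon} and \eqref{eq:gap}, $\|\rho v\|^2\le C_0H_{y_*}(v)$. For $\ell\le1$, the trace inequality on surfaces parallel to $\Gamma$ gives $\int f^2(1+|\rho|/\ell)^{-2}\le C_0\ell\|f\|_{H^1}^2$. By duality, with $\ell=\eps\sqrt M$,
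\[
\|v\|_{-1}^2\le C_0\big(\ell\|v\|^2+\ell^{-1}\|\rho v\|^2\big)\le\frac{C_0}{\eps\sqrt M}\,H_{y_*}(v).
\]
We choose $M\ge(C_0\gamma)^2$, then $\lambda\ge\gamma$ and $N$, and then $\eps_0$.\qed

\section{Admissible patterns and the lower bound}\label{sec:examples}

\subsection{Arbitrary shapes}
Let $\Gamma$ be any smooth hypersurface that separates $\Omega$ into sets $\Omega^\pm$ as in Assumption~\ref{ass}. Take smooth functions $\tilde\rho$ and $a$ on $\Omega$ that equal $\rho$ and $-\Delta\rho/(3\sqrt2)$ near $\Gamma$, with $\operatorname{sign}\tilde\rho=\sigma$. Put
\[
y_*=q(\tilde\rho/\eps)+\eps a\,q(\tilde\rho/\eps)^2 .
\]
The identity $-(q^2)''+\varphi'(q)q^2=2-3\sqrt2q'$ gives $\mu_*=2\eps a+O(\eps^2)$ and $\nabla\mu_*=O(\eps)$. So Assumption~\ref{ass} holds with $R$ independent of $\eps$. The pattern $y_*$ is a steady state for the forcing $h=-\Delta\mu_*$.

\subsection{Unforced equilibria}

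\begin{proposition}
Along a sequence $\eps\to0$, let $y_*$ be equilibria of the unforced equation, with constant $\mu(y_*)=O(\eps)$ and $\int(\eps^2|\nabla y_*|^2+(y_*^2-1)^2)=O(\eps)$. Suppose that their diffuse varifolds converge with multiplicity one to a nonempty smooth closed embedded hypersurface $\Gamma_0$. Then Assumption~\ref{ass} holds for small $\eps$, with $R$ independent of $\eps$.
\end{proposition}

\begin{proof}
By \cite{HT}, $y_*\to\pm1$ locally uniformly on the two sides of $\Gamma_0$, and the energy in balls of radius $r$ is $O(\eps r^{d-1})$. By \cite[Theorem~1(b)]{Man}, the zero set of $y_*$ is the normal graph over $\Gamma_0$ of a function $f\to0$ in $C^2$. By the same theorem, its mean curvature is $\mathcal H(f)=H_\eps+O(\eps)$, where $H_\eps=3\mu(y_*)/(\sqrt2\eps)$ and the sign convention is $\mathcal H=-\Delta\rho$.

A blow-up at points at distance $\gg\eps$ from the zero set is a bounded entire solution of $\Delta U=\varphi(U)$ that does not change sign. Such a solution is one of the constants $0,\pm1$ by \cite{AW}, and the energy bound excludes $0$. Hence $|y_*|\ge4/5$ outside an $O(\eps)$ neighbourhood of the zero set.

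It remains to replace this set by a smoother surface. Let $\Pi$ be the $L^2(\Gamma_0)$ projection onto the kernel of the Jacobi operator $\mathcal H'(0)$. The map $f\mapsto(1-\Pi)\mathcal H(f)+\Pi f$ is a local diffeomorphism at $0$, both from $C^{4,1/2}$ to $C^{2,1/2}$ and from $W^{2,4}$ to $L^4$. Let $\tilde f$ be the preimage of $(1-\Pi)H_\eps+\Pi f$. Then $\tilde f\to0$ in $C^4$ and $\|\tilde f-f\|_{W^{2,4}}=O(\eps)$. The function $\mathcal H(\tilde f)-H_\eps$ is $O(\eps)$ in $L^4$ and lies in the finite-dimensional range of $\Pi$. So it is $O(\eps)$ uniformly. We take for $\Gamma$ the graph of $\tilde f$.
\end{proof}

Simple examples are the lamellar equilibria with a fixed number of layers. For equilibria near curved surfaces of constant mean curvature, see \cite{PR}.

\subsection{Proof of Theorem~\ref{thm:lower}}
For $Z\in C_c^\infty(\mathbb R^d)$, let $I(Z)=\int(|\Delta Z|^2+\varphi'(1+Z)|\nabla Z|^2)$. For the periodic function $-1+\frac13\sin(x_1/2)$, the integrand has mean at most $\frac1{288}-\frac1{108}<0$. Cutting this function off within unit distance of a large cube gives $Z_0$ with $I(Z_0)<0$. Take translates $Z_1,\dots,Z_n$ of $Z_0$ with disjoint supports, and put
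\[
Y_i=Z_i-\frac1{n-1}\sum_{l\ne i}Z_l .
\]
Then $\sum_iY_i=0$ and $I(Y_i)=I(Z_0)+O(1/n)$. Fix $n$ so that $I(Y_i)\le-2\theta_1<0$ for all $i$.

The set $\{\rho\ge1/(2R)\}$ contains $m\ge\theta_2\eps^{-d}$ disjoint cells, each holding a copy of the family $Y_i(\cdot/\eps)$. Consider the functions $z$ that are a convex combination of this family in each cell and vanish elsewhere. The weights for which $\F z=0$ form a polytope. It is nonempty, since equal weights give $z=0$. At an extreme point, at most $m+\operatorname{rank}\F$ weights are nonzero. So $z$ equals a single $Y_i$ in all but at most $\operatorname{rank}\F$ cells.

On the cells, $y_*\to1$ and $\eps\nabla y_*\to0$ uniformly, by \eqref{eq:ustar} and the gradient estimate. Hence
\[
D(z):=\eps^2\|\Delta z\|^2+\la\nabla(\varphi(y_*+z)-\varphi(y_*)),\nabla z\ra+\la\F z,z\ra\le\eps^{d-2}\big(-\theta_1m+C\operatorname{rank}\F\big).
\]
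This is negative if $\theta$ is small.

As $\F$ has finite rank, $-(\eps^2\Delta^2+\F)$ generates an analytic semigroup on $H^{-2}$ with domain $H^2$. The nonlinearity in \eqref{eq:z} is locally Lipschitz from $H^1$ to $H^{-2}$. So there is a local solution in $C([0,T];H^2)\cap C^1([0,T];H^{-2})$ starting at $z$. At $t=0$ it satisfies $\frac12\frac d{dt}\|z\|^2=-D(z)>0$.\qed

\end{document}
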